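# How much of the exploding gradient problem can be rescaled away? A cubic law for layer-wise step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Philipp, Song and Carbonell argued that exploding gradients cannot be cured by rescaling the gradient. Yet layer-wise step sizes greatly reduced the training error of their exploding networks. We determine how much rescaling can achieve in normalized MLPs of width $d$ with a tanh-like nonlinearity. Under their bound on the size of useful updates, and with a polynomial budget, a single step size can fit about $d^2$ random labels. Layer-wise step sizes can fit about $d^3$. Both figures are tight up to logarithmic factors.

In particular, gradient descent in the lazy regime fits $n$ arbitrary labels at width $\tilde O(n^{1/3})$, with $\tilde O(n)$ weights and no skip connections. The limit at $d^3$ holds for every algorithm that obeys the update bound, lazy or not. It arises because, beyond depth $d$, the gradients of different datapoints have exploded by very different amounts.

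## 1 Introduction

In many deep MLPs the gradient grows exponentially on its way from the output to the input. The obvious response is to give lower layers smaller step sizes. Philipp, Song and Carbonell (2017), henceforth PSC, examined this response and found it insufficient. They argue that a useful update to a layer is bounded by the inverse of its gradient scale coefficient (GSC), and they deduce that only a few layers can co-adapt.

Their experiments also show that rescaling helps. Layer-wise step sizes lowered the CIFAR10 training error of their layer-tanh network from 17.5% to 1.92%, and improved all four of their exploding architectures. This suggests a quantitative question: *how many more datapoints can an exploding network fit once each layer has its own step size?*

**The power of rescaling.** A layer of width $d$ has $d^2$ weights. To our knowledge, the best convergence guarantee for deep MLPs uses one such layer and covers $n\approx d^2$ datapoints (Bombari et al., 2022). Do $L$ rescaled layers fit $Ld^2$ datapoints, even though they barely co-adapt?

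**The limits of rescaling.** If they always did, depth could replace width entirely. Is there a depth beyond which no choice of step sizes makes further layers useful?

Our contributions are the following.

1. For depths $\log d\lesssim L\le d/\log^2d$, the smallest eigenvalue of the rescaled tangent kernel is of constant order whenever $n\le Ld^2/\log^6d$. Gradient descent then reaches zero error (section 3).
2. Beyond depth about $d$, almost every datapoint has a negligible share of the gradient in every layer (section 4).
3. Consequently, polynomially many bounded updates cannot fit more than $\tilde O(d^3)$ random labels. Without rescaling, the limit is $\tilde O(d^2)$ (section 4).

Section 5 covers related work and section 6 concludes. Results are stated informally in the main body. Sections C and D contain the precise statements and proofs.

## 2 Rescaling defined - admissible updates

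### 2.1 Notation and terminology

Following PSC, we number layers from the output. For a unit vector $x\in\mathbb R^d$, let
$$x_{L+1}=x,\qquad z_l=W_lx_{l+1},\qquad x_l=\psi(z_l),\qquad \psi(z)=\frac{\phi(z)}{\max(|\phi(z)|,1)}.$$
The matrices $W_1,\dots,W_L$ are $d\times d$, the matrix $W_0$ is $1\times d$, and the output is $F(\theta,x)=z_0$. In the initial parameter $\theta^{(0)}$, all weights are independent standard Gaussians.

The nonlinearity $\phi$ is odd, nonlinear and $C^2$, with $\phi'>0$ and with $\phi'$ and $\phi''$ bounded. It is scaled so that $\mathbb E\phi(Z)^2=1$ for $Z\sim N(0,1)$. A multiple of tanh qualifies. Put
$$r^2=\mathbb E\phi'(Z)^2,\qquad a=(\mathbb E\phi'(Z))^2 .$$
Then $0<a<1<r$ (section B).

The prediction has a gain $\alpha\ge1$ and starts at zero:
$$f(\theta,x)=\alpha\big(F(\theta,x)-F(\theta^{(0)},x)\big),\qquad E(\theta)=\frac1n\sum_{i=1}^n\big(f(\theta,x^i)-y^i\big)^2 .$$
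The inputs $x^1,\dots,x^n$ are i.i.d. unit vectors, independent of the weights. We assume that, for some fixed $\kappa$,
$$\mathbb P\big(|x^1\cdot x^2|>1-d^{-\kappa}\big)\le d^{-7}.\tag{1}$$
Even the uniform distribution on a great circle satisfies this.

In the initialized state, define
$$g_l(x)=\|\nabla_{W_l}F(x)\|_F,\qquad G_l^2=\frac1n\sum_ig_l(x^i)^2,\qquad K_l(i,j)=\langle\nabla_{W_l}F(x^i),\nabla_{W_l}F(x^j)\rangle .$$

### 2.2 Admissible updates

**Proposition 1.** *The gradient explodes. Up to depth $d/\log^2d$, the norm $g_l(x)$ is within a constant factor of $r^l$.* (See section C.1.)

**Proposition 2.** *Up to polynomial factors, the linear approximation at $x$ holds when each $W_l$ changes by at most $1/g_l(x)$.* (See section C.2.)

For errors of order one, $\alpha G_l$ is essentially the GSC of layer $l$ as PSC measure it, by a quadratic mean over the dataset. Their depth theorem assumes that all updates are bounded in terms of the initial GSC. We adopt that premise.

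**Definition 1.** An update is *admissible* if $\|\Delta W_l\|_F\le1/(\alpha G_l)$ for all $l$. It is *uniformly admissible* if $\|\Delta W_l\|_F\le1/(\alpha\max_kG_k)$ for all $l$.

The first notion allows rescaling between layers and the second does not. PSC bound the relative size of an update, which allows an extra factor $\|W_l\|_F\approx d$. Polynomial factors will not matter, because a larger update is a sum of several admissible ones.

## 3 The power of rescaling - every layer adds capacity

Expansion by the layers separates inputs quickly.

**Proposition 3.** *After $O(\log d)$ layers, the activations of two inputs are almost orthogonal. So are small perturbations of them.* (See section C.3.)

Their backpropagated gradients also become almost orthogonal. The weight gradients of two inputs in one layer therefore have correlation about $1/d$. The key point is that these correlations cancel across layers.

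**Proposition 4.** *After rescaling, the weight gradients of two inputs in $L$ intermediate layers have correlation $\tilde O(1/(d\sqrt L))$.* (See section C.4.)

This is the correlation of two random vectors in dimension $Ld^2$. A bound $\mu$ on pairwise correlations ordinarily gives linear independence of only $1/\mu$ vectors. Random sampling does much better.

**Proposition 5.** *Among nearly $1/\mu^2$ unit vectors with pairwise correlations at most $\mu$, a random constant fraction is robustly linearly independent.* (See section C.5.)

**Theorem 1.** *If $C\log d\le L\le d/\log^2d$ and $n\le Ld^2/\log^6d$, the smallest eigenvalue of $\frac1L\sum_lr^{-2l}K_l$ is of constant order.* (See section D.1.)

The condition on $n$ is optimal up to the logarithm, since the rank is at most the number of weights.

**Theorem 2.** *Under the same conditions, and with a polynomially large gain, gradient descent with step sizes proportional to $r^{-2l}$ fits arbitrary bounded labels at a linear rate.* (See section D.2.)

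At the largest depth, this covers $n\approx d^3/\log^8d$ datapoints. There is no conflict with PSC's bound on effective depth. The layers contribute additively, and memorization does not require them to co-adapt.

## 4 The limits of rescaling - datapoints explode by different amounts

For one input, $\log g_l(x)$ is a random walk whose steps have variance of order $1/d$. Step sizes can cancel its drift. They could also cancel its fluctuations if all inputs shared them. We show that the walks of different inputs are instead asymptotically independent, although the same weights drive them.

**Theorem 3.** *For almost all datapoints $x^i$, simultaneously for all $l\ge Cd\log^2(dL)$,*
$$g_l(x^i)\le e^{-c\sqrt{l/d}}\max_jg_l(x^j).$$
(See section D.3.)

An update to a deep layer that is small enough for the most sensitive datapoint thus does almost nothing for a typical one.

**Corollary 1.** *Once $n$ exceeds $d^3$ by logarithmic factors, the tangent kernel has condition number at least $\exp(c\sqrt{n/d^3})$ for every choice of layer-wise step sizes.* (See section D.4.)

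The obstruction persists when the network leaves the linear regime.

**Theorem 4.** *At any gain, $T$ admissible updates leave the error on random labels at chance level once $n\gg d^3\log^6(dnLT)$. For uniformly admissible updates, this happens once $n\gg d^2\log^4(dnLT)$.* (See section D.5.)

**Corollary 2 (cubic law).** *Let $n=\lfloor d^\gamma\rfloor$, and allow depth, gain and number of updates polynomial in $d$. Whether random labels can be fitted is given by the table below.* (See section D.6.)

| Updates | $\gamma<2$ | $2<\gamma<3$ | $\gamma>3$ |
|---|---|---|---|
| uniformly admissible | yes, with a single step size | no | no |
| admissible | yes | yes, with layer-wise step sizes | no |

## 5 Related work

The closest positive result is by Bombari et al. (2022), following work on two-layer networks such as Montanari and Zhong (2022). At fixed depth, they bound the smallest kernel eigenvalue when the number of weights between the last two hidden layers exceeds $n\log^8n$. They deduce convergence with an output that starts at zero and has a polynomial gain, as ours does. Theorems 1 and 2 count the weights of all layers. This lowers the width from $\tilde O(n^{1/2})$ to $\tilde O(n^{1/3})$, and it needs no concentration assumption on the data.

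Chizat (2025) shows that depth acts like width in ResNets, which have skip connections. Vershynin (2020) proves that deep networks can memorize about as many points as they have weights, by constructing the weights.

At infinite width, the normalized tangent kernel of a chaotic network tends to the identity with depth (Jacot et al., 2019; Xiao et al., 2020). Philipp (2021) reports that networks with enormous gradients can be trained using tiny step sizes and high precision. These findings anticipate Theorem 2 qualitatively, but do not relate the number of datapoints to the width.

The random walk of the log gradient norm of one input, and the role of the ratio $L/d$, are well known (Sussillo and Abbott, 2014; Hanin and Nica, 2020; Caesar, 2026). Theorem 3 concerns the joint behavior of many inputs in one network, which determines whether rescaling can help.

We borrow several tools. The correlation map is from Poole et al. (2016). Gaussian conditioning is familiar from Bolthausen (2014). The passage from Theorem 1 to Theorem 2 is the lazy training argument of Chizat et al. (2019). Proposition 5 is a variant of the random submatrix estimates of Bourgain and Tzafriri (1987) and Tropp (2008).

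## 6 Conclusion

**Summary.** Gradient explosion has a part common to all datapoints and a part that differs between them. Rescaling removes the first and gains a factor of the width in capacity. The second prevents any further polynomial gain.

**Practical recommendations**

- **Scale step sizes by the inverse square of the gradient scale.** Theorem 2 tolerates polynomial errors in this rule. It does require enough precision to represent updates of size $r^{-L}$.
- **Keep the depth of an exploding network below its width.** Up to logarithmic factors, further layers add no capacity under admissible updates.

**Implications for deep learning research**

- **Low effective depth does not imply low capacity.** Layers that hardly co-adapt can each contribute nearly their full number of weights.
- **The spread of gradient scales across datapoints matters.** A single GSC value per layer does not reveal it.

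## A Further discussion

Our results concern training error only. We normalize after the nonlinearity and do not subtract the mean, which differs slightly from PSC's layer-tanh. Theorem 4 says nothing about algorithms that violate the update bound by superpolynomial factors.

We leave two questions open. Does Theorem 2 hold at gain $\alpha=1$? Is the rate in Corollary 1 attained by some choice of depth and step sizes?

## B Further terminology, notation and conventions

Constants $c,C>0$ depend only on $\phi$ and $\kappa$, and may change between occurrences. Limits are taken as $d\to\infty$. We write $\|\cdot\|$ for the operator norm.

Let $\hat\phi_k$ be the orthonormal Hermite coefficients of $\phi$, which vanish for even $k$. Then $\sum\hat\phi_k^2=1$, $a=\hat\phi_1^2$ and $r^2=\sum k\hat\phi_k^2$, so $0<a<1<r$. For standard Gaussians $Z,Z'$ with correlation $\rho$,
$$\chi(\rho):=\mathbb E\phi(Z)\phi(Z')=\sum_k\hat\phi_k^2\rho^k,\qquad \mathbb E\phi'(Z)\phi'(Z')=a+O(\rho^2).\tag{2}$$

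Fix $\Lambda\in[\log d,d^{1/20}]$, put $\varepsilon=\Lambda/\sqrt d$, and assume $n,L\le e^{4\Lambda}$. An event holds *overwhelmingly* if it fails with probability at most $e^{-c\Lambda^2}$. This property survives intersections of $e^{O(\Lambda)}$ events.

We use Bernstein's inequality in the following form. For $m\ge d$, a sum of at most $m$ martingale differences with conditional subexponential norms at most $b$ is overwhelmingly $O(b\Lambda\sqrt m)$.

In the initialized state we calculate with $\psi(z)=\phi(z)/|\phi(z)|$. For a fixed input, $z_L,\dots,z_1$ are then independent standard Gaussian vectors. Overwhelmingly, $|\phi(z_l)|^2=d(1+O(\varepsilon))$ for all $l$, so this network agrees with the original one near $\theta^{(0)}$.

Write $D_l=\operatorname{diag}\phi'(z_l)$, $P_l=I-x_lx_l^T$ and $\delta_l=\nabla_{z_l}F$. Then $\nabla_{W_l}F=\delta_lx_{l+1}^T$, $g_l=|\delta_l|$, $g_0=1$, and
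$$\psi'(z_l)=\frac{P_lD_l}{|\phi(z_l)|},\qquad \delta_{l+1}=\frac{D_{l+1}P_{l+1}W_l^T\delta_l}{|\phi(z_{l+1})|}.\tag{3}$$

Finally, let
$$h(u,v)=\tfrac12\big(\phi'(u)^2v^2/r^2-\phi(u)^2\big),\qquad \bar h(z,\xi)=\frac1d\sum_{j=1}^dh(z(j),\xi(j)).$$
At independent standard Gaussians, $h$ is centered and subexponential, with variance $\sigma^2>0$.

**Lemma 1.** *Let $\xi$ be a standard Gaussian vector independent of $z_l$. Let $Y$ be either $|D_lP_l\xi|/|\phi(z_l)|$ or $|P_lD_l\xi|/|\phi(z_l)|$. Overwhelmingly, $\bar h(z_l,\xi)=O(\varepsilon)$ and*
$$\log Y=\log r+\bar h(z_l,\xi)+O(\varepsilon^2).$$

*Proof.* By Bernstein's inequality, $|D_l\xi|^2=dr^2(1+A)$ and $|\phi(z_l)|^2=d(1+B)$ with $A,B=O(\varepsilon)$. The scalars $x_l^T\xi$, $x_l^TD_l\xi$ and $x_l^TD_l^2\xi$ are $O(\Lambda)$. Inserting $P_l$ therefore changes $|D_l\xi|^2$ by $O(\Lambda^2)=O(d\varepsilon^2)$. Expand the logarithm and use $\bar h=(A-B)/2$. ∎

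## C Propositions and proofs

### C.1 Proposition 1

**Proposition 1.** *Fix an input.*

1. *There are standard Gaussian vectors $\xi_1,\dots,\xi_{L+1}$, independent of each other and of $z_1,\dots,z_L$, such that*
$$P_{l+1}W_l^T\delta_l=g_lP_{l+1}\xi_{l+1}\qquad(0\le l\le L).\tag{4}$$
*Moreover, $\xi_{l+1}$ is independent of $(W_{l+1},\dots,W_L)$.*
2. *Overwhelmingly, $g_{l+1}\ge\sqrt r\,g_l$ for all $l<L$.*
3. *If $L\le\varepsilon^{-2}$, then overwhelmingly $cr^l\le g_l\le Cr^l$ for all $l$.*

*Proof.* The forward pass depends on $W_l$ only through $W_lx_{l+1}$. After enlarging the probability space, we can thus write $W_l=z_lx_{l+1}^T+\tilde W_lP_{l+1}$. Here the $\tilde W_l$ are standard Gaussian matrices, independent of each other and of the forward pass.

Put $\xi_{l+1}=\tilde W_l^T\delta_l/g_l$, which gives (4). The vector $\delta_l$ is determined by the forward pass and $\tilde W_0,\dots,\tilde W_{l-1}$. So $\xi_{l+1}$ is standard Gaussian conditionally on the forward pass and all $\tilde W_m$ with $m\ne l$. This proves claim 1.

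By (3) and (4), Lemma 1 applies to $g_{l+1}/g_l$, which proves claim 2. It also gives
$$\log g_l-l\log r=\sum_{m=1}^l\bar h(z_m,\xi_m)+O(l\varepsilon^2)=O(\varepsilon\sqrt l+l\varepsilon^2),$$
which proves claim 3. ∎

### C.2 Proposition 2

**Proposition 2.** *Let $R=(dnL)^7$. With probability $1-o(1)$, the following holds for every training input, every $0\le k\le L$, and every $U=(U_0,\dots,U_L)$ with*
$$u:=\sum_{l\ge k}\frac{g_l}{g_k}\|U_l\|_F\le\frac1R .$$
*For all $l\ge k$, the Jacobian $\partial z_k/\partial W_l$ at $\theta^{(0)}+U$ has norm at most $Rg_l/g_k$. It differs from its initial value by at most $Ru\,g_l/g_k$.*

*Proof.* Overwhelmingly, $g_l$ is increasing in $l$, $\|W_l\|\le3\sqrt d$ and $|\phi(z_l)|\ge\sqrt d/2$. The first two derivatives of $\psi$ then have norm $O(1/\sqrt d)$ within distance 1 of each $z_l$, $l\ge1$.

*Initial Jacobians.* Let $B_{m,l}=\partial z_m/\partial z_l$. For $m<l$, we have $B_{m,l}=W_mA$, where $A=\partial x_{m+1}/\partial z_l$ satisfies $A=P_{m+1}A$. By (4), $g_l=g_m|A^T\xi_{m+1}|$, and $A$ is independent of $\xi_{m+1}$. Projecting $\xi_{m+1}$ on a top singular vector of $A$ gives
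$$\mathbb P\big(g_l<g_m\|A\|/(dnL^2)\big)\le1/(dnL^2).$$
Put $M=3d^{3/2}nL^2$. With probability $1-o(1)$, for all inputs and all $m\le l$,
$$\|B_{m,l}\|\le Mg_l/g_m .$$
Note that $LM^3=o(R)$.

*Activations.* Put $b_l=g_l/g_k\ge1$ for $l\ge k$, and let $\Delta_l$ be the change in $z_l$. Provided $|\Delta_{l+1}|\le1$, Taylor's theorem gives
$$\Delta_l=B_{l,l+1}\Delta_{l+1}+e_l,\qquad |e_l|\le\|U_l\|+C|\Delta_{l+1}|^2,$$
with $\Delta_{L+1}=0$. Hence $\Delta_m=\sum_{l\ge m}B_{m,l}e_l$. By downward induction on $m\ge k$,
$$b_m|\Delta_m|\le M\sum_{l\ge m}b_l|e_l|\le M\big(u+CL(2Mu)^2\big)\le2Mu .$$

*Perturbed Jacobians.* Let hats denote values at $\theta^{(0)}+U$. By the previous step, $Q_m=\hat B_{m,m+1}-B_{m,m+1}$ has norm at most $CMu$. We have
$$\hat B_{k,l}-B_{k,l}=\sum_{m=k}^{l-1}\hat B_{k,m}Q_mB_{m+1,l}.$$
Induction on $l$ now gives $\|\hat B_{k,l}-B_{k,l}\|\le CLM^3u\,b_l$ and $\|\hat B_{k,l}\|\le2Mb_l$. Finally, $\partial z_k/\partial W_l$ is the map $V\mapsto B_{k,l}Vx_{l+1}$, and $x_{l+1}$ changes by $O(Mu)$. Both claims follow. ∎

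### C.3 Proposition 3

For an input $x$, fix a unit vector $t_{L+1}\perp x$. Define the tangent vectors $t_l=\psi'(z_l)W_lt_{l+1}$, their directions $\tau_l=t_l/|t_l|$, and $w_l=W_l\tau_{l+1}$. Since $\tau_{l+1}\perp x_{l+1}$, the vectors $z_l$ and $w_l$ are independent standard Gaussians given $W_{l+1},\dots,W_L$. Primes on vectors and matrices refer to a second input.

**Proposition 3.** *There is $l_0=O(\log d)$ with the following property. If $|x\cdot x'|\le1-d^{-\kappa}$, then overwhelmingly, for all $1\le l\le L-l_0$, the four inner products of $x_l,\tau_l$ with $x_l',\tau_l'$ are $O(\varepsilon)$.*

*Proof.* Let $\rho_l=x_l\cdot x_l'$. Condition on $W_{l+1},\dots,W_L$. By oddness, we may assume $\rho=\rho_{l+1}\ge0$. Put $v=\phi(z_l)$ and $v'=\phi(z_l')$.

The coordinates of $v-v'$ are i.i.d. with subgaussian norm $O(\sqrt{1-\rho})$. Bernstein's inequality gives
$$|v-v'|^2=2d(1-\chi(\rho))+O(d\varepsilon(1-\rho)),\qquad |v|^2-|v'|^2=O\big(d\varepsilon\sqrt{1-\rho}\big).$$
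Also $2|v||v'|(1-\rho_l)=|v-v'|^2-(|v|-|v'|)^2$ and $1-\chi(\rho)\le r^2(1-\rho)$. Therefore $\rho_l=\chi(\rho)+O(\varepsilon(1-\rho))$. Since $0\le\chi(\rho)\le a\rho+(1-a)\rho^2$,
$$|\rho_l|\le\rho-(1-\rho)\big((1-a)\rho-C\varepsilon\big).$$
While $\rho\ge1/2$, the gap $1-\rho$ grows by a constant factor in each layer. For $\rho\le1/2$, we get $|\rho_l|\le\frac{1+a}2\rho+C\varepsilon$. So $\rho_l$ becomes $O(\varepsilon)$ after $O(\log d)$ layers and remains so.

Next let $p_l=x_l\cdot\tau_l'$, $p_l'=\tau_l\cdot x_l'$ and $q_l=\tau_l\cdot\tau_l'$. Overwhelmingly, $x_l$ and $\tau_l$ are within $O(\varepsilon)$ of $\phi(z_l)/\sqrt d$ and $D_lw_l/(r\sqrt d)$. Once $\rho_{l+1}=O(\varepsilon)$, Bernstein's inequality, Gaussian integration by parts and (2) give
$$p_l=\frac ar\,p_{l+1}+O(\varepsilon),\qquad p_l'=\frac ar\,p_{l+1}'+O(\varepsilon),\qquad q_l=\frac a{r^2}\,q_{l+1}+O(|p_{l+1}'|+\varepsilon).$$
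As $a<1<r$, all three are $O(\varepsilon)$ after a further $O(\log d)$ layers. ∎

### C.4 Proposition 4

**Proposition 4.** *There is $l_1=O(\log d)$ with the following property. Let $L\le\varepsilon^{-2}$, $|x\cdot x'|\le1-d^{-\kappa}$ and $\mathcal L=\{l_1,\dots,L-l_1\}$. Overwhelmingly,*
$$\Big|\sum_{l\in\mathcal L}r^{-2l}\langle\nabla_{W_l}F(x),\nabla_{W_l}F(x')\rangle\Big|\le C\varepsilon^2\sqrt L .$$

*Proof.* Put $H_l=r^{-2l}\delta_l\cdot\delta_l'$. The sum equals $\sum_{l\in\mathcal L}\rho_{l+1}H_l$.

*Conditioning.* Let $\mathcal F$ be generated by $z_l,z_l'$ for $1\le l\le L$. Let $\Pi_l$ be the projection on the span of $x_l$ and $x_l'$. For $l\ge1$, write
$$W_l=W_l\Pi_{l+1}+\check W_l(I-\Pi_{l+1}).$$
The first term is $\mathcal F$-measurable. The $\check W_l$ are standard Gaussian matrices, independent of each other, of $W_0$ and of $\mathcal F$. Let $\mathcal F_l$ be generated by $\mathcal F$ and $W_0,\check W_1,\dots,\check W_{l-1}$. Then $\delta_l$ and $\delta_l'$ are $\mathcal F_l$-measurable.

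Fix $l\ge1$ and drop the index $l+1$ from $D$, $P$ and $\Pi$. Put $\zeta=\check W_l^T\delta_l/g_l$ and $\zeta'=\check W_l^T\delta_l'/g_l'$. Given $\mathcal F_l$, their coordinate pairs are i.i.d. standard Gaussians with correlation $\varrho=\delta_l\cdot\delta_l'/(g_lg_l')$. By (4),
$$PW_l^T\delta_l/g_l=\zeta+v,\qquad v=\Pi P\xi_{l+1}-\Pi\zeta .$$
The matrices $\Pi P$ and $\Pi$ have rank at most 2 and are functions of $W_{l+1},\dots,W_L$. The first is independent of $\xi_{l+1}$ by Proposition 1. The second is $\mathcal F$-measurable, hence independent of $\zeta$. So $|v|=O(\Lambda)$ overwhelmingly.

In the same way, $v'$, $\Pi DD'\zeta$ and $\Pi DD'\zeta'$ have norm $O(\Lambda)$. Since $v$ and $v'$ lie in the range of $\Pi$,
$$(\zeta+v)^TDD'(\zeta'+v')=\varrho\operatorname{tr}(DD')+d\,m_{l+1}+O(\Lambda^2),\tag{5}$$
where $m_{l+1}=\frac1d\big(\zeta^TDD'\zeta'-\varrho\operatorname{tr}(DD')\big)$ is $\mathcal F_{l+1}$-measurable. Given $\mathcal F_l$, it is an average of $d$ independent centered variables with bounded subexponential norms. In particular, $m_{l+1}=O(\varepsilon)$ overwhelmingly.

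*Recursion.* Let $l\le L-l_0-2$. Proposition 3, equation (2) and Bernstein's inequality give $\operatorname{tr}(DD')=d(a+O(\varepsilon))$. Put $\beta=a/r^2<1$ and $b_l=r^{-2l-2}g_lg_l'$. By Proposition 1, $b_l=O(1)$. Equations (3) and (5) yield
$$H_{l+1}=\beta H_l+b_lm_{l+1}+O(\varepsilon|H_l|+\varepsilon^2).$$
Since $H_1=O(1)$, there is $l_1=O(\log d)$ with $l_1\ge l_0+2$ such that $H_l=O(\varepsilon)$ on $\mathcal L$. For $l\in\mathcal L$ it follows that
$$H_l=\beta^{l-l_1}H_{l_1}+\sum_{k=l_1+1}^l\beta^{l-k}b_{k-1}m_k+O(\varepsilon^2).$$

*Summation.* Put $A_k=\sum_{l\in\mathcal L,\,l\ge k}\beta^{l-k}\rho_{l+1}$. Since $\rho_{l+1}=O(\varepsilon)$ on $\mathcal L$,
$$\sum_{l\in\mathcal L}\rho_{l+1}H_l=\sum_{k=l_1+1}^{L-l_1}A_kb_{k-1}m_k+O(\varepsilon^2+L\varepsilon^3).$$
The coefficient $A_kb_{k-1}$ is $\mathcal F_{k-1}$-measurable, and overwhelmingly its absolute value is at most $C\varepsilon$. Replace it by zero when this bound fails. The sum becomes a martingale with at most $Ld$ differences of conditional subexponential norm $O(\varepsilon/d)$. It is therefore overwhelmingly $O(\varepsilon^2\sqrt L)$. Finally, $L\varepsilon^3\le\varepsilon^2\sqrt L$. ∎

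### C.5 Proposition 5

**Proposition 5.** *Let $N$ unit vectors have pairwise inner products at most $\mu$ in absolute value. Select each independently with probability $1/32$. With probability at least $1-N\exp(-1/(4N\mu^2))$, all eigenvalues of the Gram matrix of the selected vectors are at least $1/2$.*

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $X_i$ be independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le b$, and put $m=\|\sum\mathbb EX_i\|$. Then $\mathbb P(\|\sum X_i\|\ge t)\le N(em/t)^{t/b}$ for $t\ge m$.

Let $\Gamma$ be the full Gram matrix and $B$ the positive part of $I-\Gamma$. Then
$$0\preceq B\preceq I,\qquad \Gamma\succeq I-B,\qquad B^2\preceq(I-\Gamma)^2 .$$
By the last relation, each column $B_i$ satisfies $|B_i|^2\le N\mu^2$.

Let $S$ be the projection on the selected coordinates. Then $\|SBS\|^2\le\|BS\|^2=\|\sum_{i\text{ selected}}B_iB_i^T\|$. This sum has mean $B^2/32$. The Chernoff bound with $t=1/4$ gives $\|SBS\|\le1/2$ with the stated probability, since $e/8<1/e$. ∎

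## D Theorems and proofs

### D.1 Theorem 1 - the rescaled kernel is nondegenerate

**Theorem 1.** *Assume $C\log d\le L\le d/\log^2d$ and $n\le Ld^2/\log^6d$. Let $K=\frac1L\sum_{l=0}^Lr^{-2l}K_l$. With probability $1-o(1)$,*
$$c\le\lambda_{\min}(K)\le\max_iK(i,i)\le C .$$

*Proof.* Take $\Lambda=\log d$, so that $L\le\varepsilon^{-2}$. The upper bound follows from Proposition 1.

Let $n_*=\lfloor Ld^2/\log^6d\rfloor$ and draw $N=64n_*\le d^3$ inputs. By (1), with probability $1-o(1)$ all pairs satisfy the hypothesis of Proposition 4.

Consider the vectors $(r^{-l}\nabla_{W_l}F(x^i))_{l\in\mathcal L}$. Since $|\mathcal L|\ge L/2$, their squared norms lie between $cL$ and $CL$. After normalization, their pairwise inner products are at most $\mu=C\varepsilon^2/\sqrt L$ in absolute value. Thus $N\mu^2\le C/\log^2d$, and Proposition 5 succeeds with probability $1-o(1)$.

With probability $1-o(1)$, at least $n_*$ inputs are selected. The selection is independent of inputs and weights, so the first $n$ selected inputs have the law of the training set. For these, $\frac1L\sum_{l\in\mathcal L}r^{-2l}K_l\succeq cI$. The remaining layers add a positive semidefinite matrix. ∎

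### D.2 Theorem 2 - gradient descent converges

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Let $\omega\ge1$, and assume:*

1. *$n$ and $L$ are as in Theorem 1;*
2. *the step sizes satisfy $c_0/\omega\le\alpha^2Lr^{2l}\eta_l\le c_0$ for all $l$;*
3. *$\alpha\ge\omega^2d^{42}$.*

*With probability $1-o(1)$, for all labels in $[-1,1]$, the updates $\Delta W_l=-\frac12\eta_l\nabla_{W_l}E$ are admissible and satisfy*
$$E(\theta^{(t)})\le\Big(1-\frac c{\omega n}\Big)^t .$$
*If all $\eta_l$ are equal, the updates are uniformly admissible.*

*Proof.* Write $W_l=W_l^{(0)}+\sqrt{\eta_l}\,V_l$. Let $e(V)$ be the vector of residuals divided by $\sqrt n$, and let $J(V)$ be its Jacobian. Then $E=|e|^2$, $|e(0)|\le1$, and the update is $V\mapsto V-J^Te$.

By Proposition 1, we can choose $c_0$ so that $\alpha^2\sum_l\eta_lg_l(x^i)^2\le1/2$ for all $i$. Then $J_0=J(0)$ has norm at most 1. By Theorem 1, $J_0J_0^T\succeq\lambda I$ with $\lambda=c/(\omega n)$. Since $R\le d^{35}$, condition 3 gives $\alpha\ge32R/\lambda^2$.

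Let $|V|\le4/\lambda$ and apply Proposition 2 with $k=0$. By Cauchy–Schwarz, $u\le|V|/\alpha\le\lambda/(8R)$ for each input. Hence $\|J(V)-J_0\|\le\|J(V)-J_0\|_F\le\lambda/8$.

A step within this ball maps $e$ to $(I-\bar JJ^T)e$, where $\bar J$ is the average Jacobian along the step. We have $\|\bar JJ^T-J_0J_0^T\|\le\lambda/2$, so $|e|$ shrinks by a factor of at least $1-\lambda/2$. Each step has length at most $2|e|$, and $\sum_t2(1-\lambda/2)^t=4/\lambda$. By induction, the iterates stay in the ball and the rate follows.

In the ball, the gradient of each input in layer $l$ has norm at most $2g_l(x^i)$. So $\|\Delta W_l\|_F\le2\eta_l\alpha G_l\le1/(\alpha G_l)$. If the step sizes are equal, we may replace $G_l$ by $\max_kG_k$ in this chain. ∎

Condition 2 with $\omega=1$ is exact rescaling. A single step size corresponds to $\omega=r^{2L}$. Condition 3 enforces the lazy regime, and we have not optimized its exponent.

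### D.3 Theorem 3 - gradient scales separate

**Theorem 3.** *Assume $n\ge d$ and $n,L\le\exp(d^c)$. Let $L_0=\lceil Cd\log^2(dL)\rceil$. Call $i$ typical if*
$$g_l(x^i)\le\exp\big(-\sigma\sqrt{l/(2d)}\big)\max_jg_l(x^j)\qquad\text{for all }L_0\le l\le L .$$
*With probability $1-o(1)$, the set $\mathcal I$ of typical indices has size $(1-o(1))n$.*

*Proof.* By symmetry and Markov's inequality, it suffices to show that index 1 is typical with probability $1-o(1)$. Take $\Lambda=d^{1/20}$ and $k=\lfloor d^{1/4}\rfloor$. Condition on $x^1,\dots,x^k$. By (1), we may assume that all pairs satisfy the hypothesis of Proposition 3. Superscripts denote inputs.

Cover $[L_0,L]$ by $O(d^c)$ intervals $[M,2M]$ with $M\in\{L_0,2L_0,4L_0,\dots\}$. Put $u_M=\sigma\sqrt{M/d}$.

*Step 1: from gradients to tangent vectors.* For one input, the derivative of $F$ in direction $t_{L+1}$ equals $\delta_l\cdot W_lt_{l+1}$ for every $0\le l\le L$. By (4), this is $g_l|t_{l+1}|N_l$, where $N_l=\xi_{l+1}\cdot\tau_{l+1}$ is standard Gaussian. With probability $1-O(k/d)$, all $|N_l|$ for all $k$ inputs lie in $[1/(dL),dL]$. Comparing index $l$ with index 0 gives
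$$\log g_l=\sum_{m=1}^l\log Y_m+O(\log(dL)),\qquad Y_m=\frac{|t_m|}{|t_{m+1}|}=\frac{|P_mD_mw_m|}{|\phi(z_m)|}.$$

*Step 2: linearization.* For each input, the remainders $\log Y_m-\log r-\bar h(z_m,w_m)$ are i.i.d. in $m$. Their law does not depend on the input. Replace a remainder by zero when its absolute value exceeds $C\varepsilon^2$. By Lemma 1, this overwhelmingly changes nothing.

By Hoeffding's inequality, there is a number $\nu$, common to all inputs, such that overwhelmingly
$$\sum_{m=1}^l\log Y_m=l\nu+\sum_{m=1}^l\bar h(z_m,w_m)+O(\Lambda\varepsilon^2\sqrt l).$$
We have $\Lambda\varepsilon^2=o(d^{-1/2})$. If the constant in $L_0$ is large, the errors of steps 1 and 2 total at most $u_M$ for $l\le2M$.

*Step 3: coupling with independent walks.* Let $A_m$ be the $d\times2k$ matrix with columns $x_{m+1}^j,\tau_{m+1}^j$ for $j\le k$. Let $\tilde A_m$ be a measurably chosen polar factor of $A_m$. It has orthonormal columns and satisfies $\|A_m-\tilde A_m\|\le\|A_m^TA_m-I\|$. By Proposition 3, this is overwhelmingly $O(k\varepsilon)$ for $m<L-l_0$.

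Denote the columns of $W_m\tilde A_m$ by $\tilde z_m^j,\tilde w_m^j$. The matrix $\tilde A_m$ depends only on $W_{m+1},\dots,W_L$. These columns are therefore independent standard Gaussian vectors, jointly over $m$ and $j$. So the $k$ walks
$$S_l^j=\sum_{m=1}^l\bar h(\tilde z_m^j,\tilde w_m^j)$$
are independent.

The variables $X_m^j=\bar h(z_m^j,w_m^j)-\bar h(\tilde z_m^j,\tilde w_m^j)$ are martingale differences as $m$ decreases. Given the lower layers, each is an average of $d$ i.i.d. centered variables. Since $|\nabla h(u,v)|\le C(1+u^2+v^2)$, its conditional variance is at most $\frac Cd\min(1,\|A_m-\tilde A_m\|^2)$.

Each sum $\sum_{m\le l}X_m^j$ is a difference of two values of the martingale started at $m=\min(2M,L)$. Doob's inequality gives
$$\mathbb P\Big(\max_{l\le\min(2M,L)}\Big|\sum_{m\le l}X_m^j\Big|>u_M\Big)\le\frac{C(Mk^2\varepsilon^2+l_0)}{d\,u_M^2}\le Ck^2\varepsilon^2 .$$
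The total over all $j$ and $M$ is $O(d^{3/4-9/10+c})=o(1)$. Thus, with probability $1-o(1)$,
$$|\log g_l(x^j)-l\nu-S_l^j|\le2u_M\qquad\text{for all }M,\ j\le k,\ l\le\min(2M,L).\tag{6}$$

*Step 4: some walk stays far ahead.* Extend the walks beyond $L$ independently, and let $A=\frac12\sqrt{\log d}$. Each $dS_l^j$ is a sum of $ld$ i.i.d. copies of $h$. By the maximal form of Bernstein's inequality,
$$\mathbb P\Big(\max_{l\le2M}S_l^1>Au_M\Big)\le d^{-c_1}$$
for some $c_1>0$ depending only on $\phi$.

For $j\ge2$, the Berry–Esseen theorem gives
$$\mathbb P\big(S_M^j\ge(A+7)u_M\big)\ge d^{-1/8-o(1)}-C/d\ge d^{-1/6}.$$
Independently of this event, Kolmogorov's inequality shows that $S_l^j-S_M^j\ge-2u_M$ throughout $[M,2M]$ with probability at least $3/4$. So some $j\ge2$ has $S_l^j\ge(A+5)u_M$ throughout $[M,2M]$, except with probability at most $\exp(-d^{1/12}/2)$.

Choose $c<\min(c_1,1/20)$ and take a union bound over $M$. With probability $1-o(1)$, every interval has a $j$ with $S_l^j-S_l^1\ge5u_M$ throughout. By (6),
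$$\log g_l(x^j)-\log g_l(x^1)\ge u_M\ge\sigma\sqrt{l/(2d)}$$
for all $l\le L$ in that interval. ∎

### D.4 Corollary 1 - no rescaling conditions the kernel

**Corollary 1.** *In the setting of Theorem 3, let $n\ge Cd^3\log^2(dnL)$. With probability $1-o(1)$, for all $\eta_0,\dots,\eta_L\ge0$, the matrix $K_\eta=\sum_l\eta_lK_l$ satisfies*
$$\lambda_{\min}(K_\eta)\le\exp\big(-c\sqrt{n/d^3}\big)\,\lambda_{\max}(K_\eta).$$

*Proof.* Let $L_1=n/(4d^2)\ge L_0$. The layers $l\le L_1$ have at most $n/2<|\mathcal I|$ weights. So there is a unit vector $v$ supported on $\mathcal I$ with $v^TK_lv=0$ for all these layers.

For $l>L_1$, we use $\eta_l\max_jg_l(x^j)^2\le\lambda_{\max}(K_\eta)$ to obtain
$$\eta_l\,v^TK_lv\le\eta_l\sum_{i\in\mathcal I}g_l(x^i)^2\le n\,e^{-\sigma\sqrt{2L_1/d}}\,\lambda_{\max}(K_\eta).$$
Sum over $l$. The assumption on $n$ absorbs the factor $nL$. ∎

### D.5 Theorem 4 - capacity saturates

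**Theorem 4.** *Assume:*

1. *$n\ge d$ and $n,L\le\exp(d^c)$;*
2. *the labels are uniform signs, independent of each other, the inputs and the weights;*
3. *$\alpha\ge1$ and $T\ge1$.*

*Let $s=\log(dnLT)$. With probability $1-o(1)$, every $\theta$ reachable by $T$ admissible updates satisfies*
$$E(\theta)\ge1-C\sqrt{d^3s^6/n}-o(1),$$
*and every $\theta$ reachable by $T$ uniformly admissible updates satisfies*
$$E(\theta)\ge1-C\sqrt{d^2s^4/n}-o(1).$$

*Proof.* Take $\Lambda=d^{1/20}$. Condition on inputs and weights for which claim 2 of Proposition 1, Proposition 2 and Theorem 3 hold. Reachable parameters have the form $\theta^{(0)}+U$, with $U$ in the convex set
$$\mathcal U=\{U:\|U_l\|_F\le T/(\alpha G_l)\text{ for all }l\}.$$
Note that $G_l\ge1$ and $\max_jg_l(x^j)\le\sqrt n\,G_l$.

*Step 1: only $O(s)$ layers can leave the linear regime.* Let $k=\lceil Cs\rceil$, and suppose first that $k\le L$. For each input and each $U\in\mathcal U$,
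$$\sum_{l\ge k}\frac{g_l}{g_k}\|U_l\|_F\le(L+1)T\sqrt n\,r^{-k/2}\le\frac1R .$$
By Proposition 2, for $U,U'\in\mathcal U$,
$$|z_k(U)-z_k(U')|\le R\sum_{l\ge k}g_l\|U_l-U_l'\|_F .$$
The map $\psi$ is globally Lipschitz and $|\psi|\le1$. So for $m<k$,
$$|z_m(U)-z_m(U')|\le\|U_m-U_m'\|_F+C(3\sqrt d+T)\,|z_{m+1}(U)-z_{m+1}(U')| .$$
Iterating this $k$ times gives
$$|f(U,x^i)-f(U',x^i)|\le\alpha e^{Cs^2}\sum_{l=0}^Lg_l(x^i)\|U_l-U_l'\|_F .\tag{7}$$
If $k>L$, the last recursion alone proves (7).

*Step 2: covering.* Put $V_l=\alpha G_lU_l/T$, which ranges over a unit ball. After changing $C$, the right side of (7) is at most
$$e^{Cs^2}\sum_l\frac{g_l(x^i)}{\max_jg_l(x^j)}\|V_l-V_l'\|_F .$$
Let $L_1=C'ds^4\ge L_0$, with $C'$ large. By Theorem 3, setting $V_l=0$ for all $l>L_1$ changes each prediction on $\mathcal I$ by at most $1/(2d)$.

Cover each remaining ball at radius $e^{-C's^2}$. This gives a set $\mathcal N$ of prediction vectors that does not depend on the labels and satisfies
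$$\log|\mathcal N|\le CL_1d^2s^2\le Cd^3s^6 .$$
Every reachable prediction vector is within $1/d$ of a member of $\mathcal N$ in each coordinate of $\mathcal I$.

For uniformly admissible updates, $\max_lG_l=G_L$, and we put $V_l=\alpha G_LU_l/T$ instead. The ratio in the sum is then replaced by $g_l(x^i)/\max_jg_L(x^j)\le r^{-(L-l)/2}$. Only the lowest $C's^2$ layers need to be covered, and $\log|\mathcal N|\le Cd^2s^4$.

*Step 3: random labels.* Let $[p]$ denote $p$ clipped to $[-1,1]$. For $y=\pm1$, we have $(p-y)^2\ge1-2y[p]$. By Hoeffding's inequality, with probability at least $1-1/d$, every $p\in\mathcal N$ satisfies
$$\sum_{i\in\mathcal I}y^i[p_i]\le\sqrt{2n\log(d|\mathcal N|)} .$$
Every reachable $\theta$ therefore has
$$E(\theta)\ge\frac{|\mathcal I|}n-\frac2d-2\sqrt{\frac{2\log(d|\mathcal N|)}n}.$$
Both claims follow. ∎

The theorem does not require the updates to come from gradients. It also allows the top layers to change their features completely.

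### D.6 Corollary 2 - the cubic law

**Corollary 2.** *Fix $\gamma\ge1$ and let $n=\lfloor d^\gamma\rfloor$, with random sign labels. Say that a class of updates succeeds if there are $L,\alpha,T\le d^{O(1)}$ for which $T$ such updates can reach $E\le1/2$ with probability $1-o(1)$. Admissible updates succeed if $\gamma<3$ and fail if $\gamma>3$. Uniformly admissible updates succeed if $\gamma<2$ and fail if $\gamma>2$.*

*Proof.* For $\gamma<3$, apply Theorem 2 with $L=\lfloor d/\log^2d\rfloor$ and $\omega=1$. For $\gamma<2$, apply it with $L=\lceil C\log d\rceil$ and a single step size, so that $\omega=r^{2L}=d^{O(1)}$. Both failures follow from Theorem 4, since $s=O(\log d)$. ∎
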